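\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algorithmic}
\usepackage{tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}

\title{Learning with Exact Invariances in One Gram--Schmidt Pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Soleymani, Tahmasebi, Jegelka, and Jaillet proved that a Sobolev function on a
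compact manifold, invariant under a finite group $G$, can be learned at the
classical rate by an exactly invariant estimator, in time polynomial in the
sample size and $\log|G|$. We give a simpler proof of their full theorem. In
place of their family of constrained quadratic programs, we add up the
differences $h-h\circ g$ over the generators $g$ of the group, and we
orthogonalize the usual series estimator against these sums. The invariance of
the result follows by expanding a square. The argument needs no optimization
theory, pseudoinverse, or singular value decomposition. It also lowers the
group-dependent part of the running time from $\log^3(|G|)D^3$ to
$\log(|G|)D^2$, where $D$ bounds the number of features.
\end{abstract}

\section{Introduction}

Many regression problems in the sciences come with a known symmetry, and one
wants the fitted function to obey it exactly \citep{bronstein2017}. Averaging
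an estimator over the symmetry group $G$ achieves this, but the average has
$|G|$ terms, which is already $d!$ for the permutations of $d$ coordinates.

\citet{soleymani2025} showed that this cost can be avoided. Their algorithm,
\texttt{Spec-Avg}, solves a quadratic program in each low-frequency eigenspace
of the Laplacian, with one system of constraints for every generator of $G$.
Their proof stacks these systems, introduces Lagrange multipliers, solves the
singular equations for the multipliers with a Moore--Penrose inverse, and
computes that inverse by a singular value decomposition. This leads to the
question we consider.

\begin{tcolorbox}
Can exact invariance be obtained, with the same guarantees, without setting up
and solving a system of constraints for each generator?
\end{tcolorbox}

It can. For a generating set $S$ of $G$, define a single operator on functions,
\begin{equation}\label{eq:L}
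Lh \coloneqq \sum_{g\in S}(h-h\circ g).
\end{equation}
One might expect the terms of this sum to cancel, so that a failure of
invariance goes unnoticed. However, $h$ and $h\circ g$ have the same $L^2$
norm, and hence $2\langle h,Lh\rangle=\sum_{g\in S}\|h-h\circ g\|^2$. Thus
\emph{a function $h$ is invariant as soon as it is orthogonal to $Lh$}. If $h$
ranges over a $G$-stable space with basis $\phi_1,\dots,\phi_m$, it is
therefore enough to make $h$ orthogonal to $L\phi_1,\dots,L\phi_m$. These are
$m$ vectors, however many generators there are.

Our contributions are the following.
\begin{itemize}
\item We prove the main theorem of \citet{soleymani2025}, under the same
assumptions and with the same oracles, using one pass of the Gram--Schmidt
process. The complete proof, with the standard facts it needs, is in
Appendices~\ref{app:back} and~\ref{app:proofs}.
\item We improve the bound on the running time so that it equals the bound on
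the number of oracle calls.
\end{itemize}

\section{Related Work}

The theorem and the oracle model are due to \citet{soleymani2025}. We keep
their plan of correcting a truncated eigenfunction expansion by means of a
small generating set, and we keep their cutoff. The uncorrected estimator and
its bias--variance analysis are classical \citep[Section~1.7]{tsybakov2009}.
What we change is how the correction is constructed and justified.
\citet{soleymani2026} extend \texttt{Spec-Avg} to infinite groups by selecting
$S$ at random. Their algorithm also ends with a quadratic program constrained
by each element of $S$.

Earlier, \citet{finzi2021} computed invariant vectors of an $m$-dimensional
representation by stacking the constraints of the generators and taking a
singular value decomposition, in time $\cO(|S|m^3)$. They allow representations
that preserve no inner product, for which the constraints cannot in general be
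added. The corresponding step here takes time $\cO(|S|m^2+m^3)$.

The Hilbert space facts behind our argument are old. The orthogonality of
invariant functions to the differences $h-h\circ g$ underlies F.~Riesz's proof
of von Neumann's mean ergodic theorem \citep[see][Chapter~8]{eisner2015}. The
operator $L$ is the Laplacian of a directed Cayley graph acting in a
representation, and the formula for its quadratic form is familiar from
expanders and property~(T) \citep{bekka2008}. We claim only their use in
simplifying this theorem and improving its running time.

On the statistical side, \citet{elesedy2021} showed that discarding the
component of a predictor orthogonal to the invariant functions can only reduce
its risk. \citet{bietti2021} and \citet{tahmasebi2023} quantify the gain from
invariances in kernel regression.

\section{Background and Problem Statement}\label{sec:setup}

The setting is that of \citet{soleymani2025}.

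\paragraph{Notation.}
Throughout, $\M$ is a compact smooth Riemannian manifold of dimension $d$
without boundary, and $\mu$ is its volume measure, scaled to have mass one. The
symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the real space
$L^2(\mu)$. We write $[m]=\{1,\dots,m\}$ and take logarithms in base $2$.

The space $L^2(\mu)$ has an orthonormal basis of smooth eigenfunctions of the
Laplace--Beltrami operator, $-\Delta\phi_j=\lambda_j\phi_j$, with
$\lambda_1\le\lambda_2\le\cdots\to\infty$ \citep{chavel1984}. Put
$D_\lambda\coloneqq\#\{j:\lambda_j\le\lambda\}$. For $s>d/2$ and
$\alpha\coloneqq2s/d>1$, we use the same Sobolev norm as
\citet{soleymani2025},
\[
\|f\|_{H^s}^2\coloneqq\sum_{j\ge1}D_{\lambda_j}^{\alpha}\langle f,\phi_j\rangle^2 .
\]

\paragraph{Problem statement.}
We observe independent pairs $(x_i,y_i)$, $i\in[n]$, with $x_i\sim\mu$ and
$y_i=f^\star(x_i)+\epsilon_i$. Given $x_i$, the noise $\epsilon_i$ has mean
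zero and variance at most $\sigma^2$. The target $f^\star\in H^s(\M)$ is
continuous, hence bounded. The risk of an estimator is
$\cR(\widehat f)\coloneqq\E\|\widehat f-f^\star\|^2$.

\paragraph{Learning with invariances.}
A known finite group $G$ acts on $\M$ by smooth isometries, and $h\circ g$
denotes the function $x\mapsto h(gx)$. We call $h$ \emph{invariant} if
$h(gx)=h(x)$ for every $g\in G$ and every $x\in\M$. The target is invariant,
and the estimator must be invariant for every dataset. As in \texttt{Spec-Avg},
the group enters the algorithm through a fixed generating set $S$. We take
$|S|\le\log|G|$, which is always possible (Appendix~\ref{app:gen}).

\paragraph{Oracles.}
The algorithm knows $\alpha$ and the multiplicities of the eigenvalues. One
oracle call returns either
\begin{itemize}
\item a value $\phi_j(x)$, for $x\in\M$; or
\item an inner product $\langle\phi_j\circ g,\phi_k\rangle$, for $g\in G$ and
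$\lambda_j=\lambda_k$.
\end{itemize}
We only query indices with $D_{\lambda_j}\le\sqrt n$. Time is the number of
oracle calls and exact operations on real numbers, including tests for zero.
The pseudoinverse in \texttt{Spec-Avg} relies on exact arithmetic in the same
way.

\section{Main Result}

\begin{theorem}[Exact invariances in one Gram--Schmidt pass]\label{thm:main}
In the setting of Section~\ref{sec:setup}, the deterministic
Algorithm~\ref{alg:main} returns an exactly invariant estimator $\widehat f$
with the following guarantees.
\begin{itemize}
\item The running time is
$\cO\big(\log(|G|)\,n^{2/(1+\alpha)}+n^{(2+\alpha)/(1+\alpha)}\big)$.
\item The risk satisfies
$\cR(\widehat f)\le
\big(\sigma^2+\|f^\star\|_\infty^2+\|f^\star\|_{H^s}^2\big)\,n^{-s/(s+d/2)}$.
\item The number of oracle calls is
$\cO\big(\log(|G|)\,n^{2/(1+\alpha)}+n^{(2+\alpha)/(1+\alpha)}\big)$.
\item Each prediction $\widehat f(x)$ takes $\cO\big(n^{1/(1+\alpha)}\big)$
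time and oracle calls.
\end{itemize}
The constants in $\cO(\cdot)$ are absolute.
\end{theorem}

Section~\ref{sec:alg} describes the algorithm, and Appendix~\ref{app:main}
proves the theorem. The last three items are the guarantees of
\citet{soleymani2025}. The first implies their time bound, which has
$\log^3(|G|)\,n^{3/(1+\alpha)}$ where ours has $\log(|G|)\,n^{2/(1+\alpha)}$.

\begin{tcolorbox}
Once the action of the generators on the features has been read, exact
invariance costs only a constant factor more than computing the ordinary series
estimator.
\end{tcolorbox}

\begin{remark}
The proof works for any generating set $S$, with $|S|$ in place of $\log|G|$.
It therefore also gives the refinement, noted by \citet{soleymani2025}, in
terms of the least number of generators of $G$.
\end{remark}

\section{Algorithm and Proof Sketch}\label{sec:alg}

\paragraph{Series estimator.}
Let $D\coloneqq n^{1/(1+\alpha)}$. Since $D_{\lambda_j}$ is nondecreasing in
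$j$ and at least $j$, the indices with $D_{\lambda_j}\le D$ form an initial
segment $[m]$ with $m\le D$. The space
$V\coloneqq\operatorname{span}(\phi_1,\dots,\phi_m)$ is a sum of whole
eigenspaces. Ignoring the group, we would estimate $f^\star$ by
\begin{equation}\label{eq:series}
\widetilde f\coloneqq\sum_{j=1}^m a_j\phi_j,
\qquad a_j\coloneqq\frac1n\sum_{i=1}^n y_i\phi_j(x_i).
\end{equation}

\paragraph{Orthogonalization.}
With $L$ as in \eqref{eq:L}, run the Gram--Schmidt process, without
normalizing, on the list
\[
L\phi_1,\ \dots,\ L\phi_m,\ \widetilde f ,
\]
and let $\widehat f$ be the last vector produced. This removes from
$\widetilde f$ its component in $LV$. The result is orthogonal to
$L\widehat f$, so it is invariant. The target has no component in $LV$, so the
step removes only error.

\begin{algorithm}[h]
\caption{Exact invariance by orthogonalization}\label{alg:main}
\begin{algorithmic}[1]
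\REQUIRE The data $(x_i,y_i)_{i\in[n]}$, the exponent $\alpha$, and the
generating set $S$.
\ENSURE An invariant estimator $\widehat f$.
\STATE $m\gets\#\{j:D_{\lambda_j}\le n^{1/(1+\alpha)}\}$.
\STATE $b_j\gets\big(\sum_{g\in S}(\delta_{jk}-
\langle\phi_j\circ g,\phi_k\rangle)\big)_{k\in[m]}$ for each $j\in[m]$.
\hfill(coordinates of $L\phi_j$)
\STATE $b_{m+1}\gets\big(\frac1n\sum_{i=1}^n y_i\phi_k(x_i)\big)_{k\in[m]}$.
\hfill(coordinates of $\widetilde f$)
\STATE For $j=1,\dots,m+1$ in turn,
$\displaystyle w_j\gets b_j-\sum_{k<j,\ w_k\ne0}
\frac{b_j\cdot w_k}{w_k\cdot w_k}\,w_k$.
\STATE \textbf{Return} $\widehat f=\sum_{k=1}^m(w_{m+1})_k\,\phi_k$.
\end{algorithmic}
\end{algorithm}

The output is the invariant element of $V$ nearest to $\widetilde f$, so it is
the same function that \texttt{Spec-Avg} returns. The proof does not use this
description. Nor does it use the group-averaging operator, or the invariance of
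the low-frequency part of $f^\star$.

\begin{example}
Let $G$ permute the coordinates $z_1,z_2,z_3$ of the unit sphere in
$\mathbb R^3$, and let $S=\{(1\,2),(1\,2\,3)\}$. The coordinate functions are
orthogonal, have equal norms, and span an eigenspace. On it,
\[
Lz_1=2z_1-2z_2,\qquad Lz_2=-z_1+2z_2-z_3,\qquad Lz_3=-z_1+z_3 .
\]
These vectors span the linear forms whose coefficients sum to zero.
Orthogonalizing $a_1z_1+a_2z_2+a_3z_3$ against them leaves
$\frac13(a_1+a_2+a_3)(z_1+z_2+z_3)$, its average over all six permutations. As
this example shows, $L$ need not be symmetric.
\end{example}

\section{Conclusion}

Because an isometric action preserves the $L^2$ norm, the invariance conditions
of all the generators can be added together without losing information. One
orthogonalization then makes the series estimator exactly invariant without
increasing its error. This shortens the proof of the theorem of
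\citet{soleymani2025} and improves its running time.

\appendix

\section{Discussion and Future Directions}

Finiteness of $G$ is used only to bound $|S|$. The proof applies to any group
of isometries and any finite $S\subseteq G$ such that every function in $V$
fixed by $S$ is invariant. For compact groups,
\citet[Section~4.1]{soleymani2026} give a randomized procedure that finds, with
high probability, such a set with $|S|\le m$. Given that set,
Algorithm~\ref{alg:main} takes time
$\cO(nm+m^3)=\cO(n^{(2+\alpha)/(1+\alpha)})$, whatever the group. We do not
address whether the sharper invariant rates of \citet{tahmasebi2023} can be
attained in polynomial time.

\section{Background}\label{app:back}

We need one standard fact from geometry: \emph{an isometry $g$ preserves $\mu$,
and $h\mapsto h\circ g$ maps each eigenspace of $\Delta$ into itself.}

Indeed, in any chart, the volume element and $\Delta$ are given by formulas
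that involve only the matrix of the metric. If $\kappa$ is a chart, the metric
has the same matrix in the charts $\kappa$ and $\kappa\circ g$. Hence $g$
preserves $\mu$, and $\Delta(h\circ g)=(\Delta h)\circ g$ for smooth $h$.

In particular,
\begin{equation}\label{eq:iso}
\langle f\circ g,h\circ g\rangle=\langle f,h\rangle
\quad\text{for all } f,h\in L^2(\mu),\ g\in G,
\qquad\text{and}\qquad LV\subseteq V .
\end{equation}

\section{Proofs}\label{app:proofs}

\subsection{A Small Generating Set}\label{app:gen}

Start with $S=\emptyset$, and as long as $S$ does not generate $G$, add to it
an element outside the subgroup it generates. By Lagrange's theorem, each step
at least doubles that subgroup. The process therefore ends with
$|S|\le\log|G|$.

\subsection{Orthogonalization}

\begin{lemma}\label{lem:key}
Let $Q$ be the orthogonal projection of $L^2(\mu)$ onto $(LV)^\perp$. For every
$h\in V$, the function $Qh$ is invariant and
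$\|Qh-f^\star\|\le\|h-f^\star\|$.
\end{lemma}

\begin{proof}
Put $u=Qh$. Since $h-u\in LV\subseteq V$, we have $u\in V$, and so
$u\perp Lu$. As $\|u\circ g\|=\|u\|$ by \eqref{eq:iso},
\[
\sum_{g\in S}\|u-u\circ g\|^2
=\sum_{g\in S}2\big(\|u\|^2-\langle u,u\circ g\rangle\big)
=2\langle u,Lu\rangle=0 .
\]
By continuity, $u\circ g=u$ at every point, for each $g\in S$. The elements
that fix $u$ form a subgroup, which is therefore all of $G$.

For $v\in V$ and $g\in S$, we have
$\langle f^\star,v\circ g\rangle=\langle f^\star\circ g,v\circ g\rangle
=\langle f^\star,v\rangle$. Thus $f^\star\perp LV$, which means
$Qf^\star=f^\star$. It follows that
$\|Qh-f^\star\|=\|Q(h-f^\star)\|\le\|h-f^\star\|$.
\end{proof}

\subsection{Main Theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Invariance.} Line~4 of Algorithm~\ref{alg:main} is the Gram--Schmidt
process for $L\phi_1,\dots,L\phi_m,\widetilde f$, written in the orthonormal
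basis $\phi_1,\dots,\phi_m$ of $V$. The nonzero vectors among $w_1,\dots,w_m$
thus represent an orthogonal basis of $LV$, and $\widehat f=Q\widetilde f$.
This function is invariant by Lemma~\ref{lem:key}.

\emph{Time and oracle calls.} In line~2, each
$\langle\phi_j\circ g,\phi_k\rangle$ is one oracle call if
$\lambda_j=\lambda_k$, and is zero otherwise by Appendix~\ref{app:back}.
Line~3 uses $nm$ values $\phi_k(x_i)$, and line~4 performs $\cO(m^2)$
operations on vectors of length $m$. The total cost is $\cO(|S|m^2+nm+m^3)$.
Since $m^2\le D^2\le D^{1+\alpha}=n$, the last term is at most $nm$. Both the
time and the number of calls are therefore $\cO(\log(|G|)D^2+nD)$, which is the
stated bound. A prediction is a sum of $m\le D$ terms, with one oracle call for
each.

\emph{Risk.} Let $c_j=\langle f^\star,\phi_j\rangle$ and
$C=\sigma^2+\|f^\star\|_\infty^2$. We have $\E[y_i\mid x_i]=f^\star(x_i)$ and
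$\E[y_i^2\mid x_i]\le C$. Hence the coefficients in \eqref{eq:series} satisfy
$\E a_j=c_j$ and, by independence,
$\operatorname{Var}(a_j)\le C\|\phi_j\|^2/n=C/n$. By Lemma~\ref{lem:key},
Parseval's identity, and the inequality $D_{\lambda_j}>D$ for $j>m$,
\[
\cR(\widehat f)\le\E\|\widetilde f-f^\star\|^2
=\sum_{j\le m}\operatorname{Var}(a_j)+\sum_{j>m}c_j^2
\le\frac{CD}{n}+D^{-\alpha}\|f^\star\|_{H^s}^2 .
\]
Finally, $D/n=D^{-\alpha}=n^{-\alpha/(1+\alpha)}=n^{-s/(s+d/2)}$.
\end{proof}

\end{document}
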